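\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}{\mathbb{B}_d}
\newcommand{\Sp}{\mathbb{S}_{d-1}}
\newcommand{\Ud}{\mathrm{U}_d}
\newcommand{\Q}{Q_{\scriptscriptstyle\pm}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\N}{\mathcal{N}}

\title[Superadditivity of center-outward tail risk]{{\sc The Exact Order of Superadditivity\\ of the Center-Outward Tail Risk Measure}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The maximal tail correlation $\rho_p$ of Beirlant, Buitendag, del Barrio and Hallin~(2019) measures the risk that a $d$-dimensional random vector carries outside its center-outward quantile region of order $1-p$. It is subadditive when $d=1$ or $p=1$. For all $d\geq2$ and $m\geq2$, we determine the order of the best constant $K$ in the inequality $\rho_p(X_1+\dots+X_m)\leq K\sum_i\rho_p(X_i)$ for integrable, arbitrarily dependent risks. Up to factors depending on $d$ only, it equals $p^{-\kappa_{d,m}}$ with an explicit exponent. For two risks,
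$$\kappa_{d,2}=\max\Big\{\frac{3d-1}{3d+9},\ \frac{d-2}{d+1}\Big\};$$
the two branches come from different constructions and cross in dimension~17. For $m\geq d$ the exponent is $(d-1)/(d+1)$, which is also the exponent of the smallest factor within which $\rho_p$ can be approximated by a subadditive functional. The lower bounds already hold for bounded risks with a spherical sum, and for risks with smooth positive densities. The upper bounds need no assumption other than integrability.
\end{abstract}

\maketitle

\section{Introduction}

Since Artzner et al.~(1999), a standard requirement on a risk measure has been subadditivity: dividing a position into parts should not lower the total assessed risk. On the real line this is compatible with looking at the tail alone, as expected shortfall and the spectral measures of Acerbi~(2002) show. Measure transportation now provides quantiles, and hence tails, in $\mathbb{R}^d$ (Chernozhukov et al.~2017; Hallin~2017), and Beirlant et al.~(2019) have built a multivariate tail risk measure on them. The purpose of this paper is to find out how much of subadditivity that measure retains.

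\subsection{Center-outward quantiles and the maximal tail correlation}

Let $\B$ be the open unit ball and $\sigma$ the uniform probability on the sphere $\Sp$. Let $\Ud$ be the law of a vector $U$ whose norm $|U|$ is uniform on $[0,1]$ and independent of its direction $U/|U|\sim\sigma$. By McCann~(1995), for every random vector $X$ there is a convex potential $\Psi:\B\to\mathbb{R}$ whose gradient pushes $\Ud$ forward to the law of $X$. This gradient $\Q=\nabla\Psi$ is unique almost everywhere and is called the {\it center-outward quantile function} of $X$. Enlarging the probability space if necessary, we may write $X=\Q(U)$ with $U\sim\Ud$.

For integrable $X$ and $p\in(0,1]$, the {\it maximal tail correlation} is
\begin{equation}\label{rho}
\rho_p(X):=\E\big(\langle U,\Q(U)\rangle\ \big|\ |U|>1-p\big).
\end{equation}
It is denoted $\rho_p^{{\bf X},+}$ in Section~3 of Beirlant et al.~(2019). It depends only on the law of $X$, is positively homogeneous, and is unchanged by translations. A vector-valued relative is the superquantile function of Bercu et al.~(2023), which averages $\Q$ over the outer part of a single radius.

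\subsection{Subadditivity}

For $p=1$, \eqref{rho} is a maximal correlation measure in the sense of R\"uschendorf~(2006). It is then a supremum of linear functionals of $X$, hence subadditive. The same is true for every $p$ when $d=1$, because $u\mapsto u1_{[|u|>1-p]}$ is nondecreasing. In general, let $K_{d,m}(p)$ be the smallest constant such that
\begin{equation}\label{K}
\rho_p(X_1+\dots+X_m)\leq K_{d,m}(p)\,\big(\rho_p(X_1)+\dots+\rho_p(X_m)\big)
\end{equation}
for all integrable $d$-dimensional $X_1,\dots,X_m$, whatever their dependence. The elementary inequalities $\rho_1\leq\rho_p\leq\rho_1/p$ give $1\leq K_{d,m}(p)\leq1/p$.

The closest earlier result is due to Ekeland et al.~(2012). Extending Kusuoka~(2001), they characterize maximal correlation measures by law invariance, subadditivity and additivity over comonotonic risks. Since $\rho_p$ has the first and the third property, their theorem leads one to expect that exact subadditivity fails for $d\geq2$ and $p<1$. It does not say by how much, and we know of no earlier quantitative bound in either direction. For univariate risk measures, the extent of superadditivity and the gain from splitting a position were studied by Wang et al.~(2015) and Wang~(2016). The tail limits of transport plans obtained by de Valk and Segers~(2018) and Reber et al.~(2026) concern a fixed pair of regularly varying laws, whereas \eqref{K} calls for estimates that are uniform over all laws.

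We find the exact order of $K_{d,m}(p)$ for every $d\geq2$ and $m\geq2$. It is always a positive power of $1/p$. For two risks it is $p^{-1/3}$ in the plane and $p^{-4/9}$ in dimension three, and the exponent tends to the trivial value $1$ as $d\to\infty$.

\subsection{Outline of the paper}

Section~2 states the results and illustrates them on Student risks. Section~3 proves the lower bounds by splitting one spherical risk in three different ways. Section~4 estimates the radial and tangential components of $\Q$ in terms of $\rho_p$, which settles the case $m\geq d$. Section~5 treats $m<d$. It shows that a risk with small $\rho_p$ takes most of its large values in a few thin tubes, and bounds the set of directions that a sum of $m$ such tubes can reach. Section~6 concludes.

\section{The subadditivity constants of the maximal tail correlation}

Throughout, $d\geq2$, and the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend on $d$ only, unless otherwise stated.

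\subsection{The exact order}

Put
$$h:=\frac{d+1}{2},\qquad\alpha:=\frac{d-1}{d+1},\qquad\Pi_0:=1,\qquad\Pi_n:=\prod_{i=1}^n\Big(1+\frac{h}{d-i}\Big)\quad(1\leq n<d).$$
For $m\geq d$ let $\kappa_{d,m}:=\alpha$. For $2\leq m<d$ let
\begin{equation}\label{kappa}
\kappa_{d,m}:=\alpha-\frac{1}{(d+1)D},\qquad\text{where }D=D_{d,m}:=\max\Big\{\Pi_m-\frac32,\ 1\Big\}.
\end{equation}

\begin{theorem}\label{main}
For all $d\geq2$, $m\geq2$ and $p\in(0,1]$,
$$K_{d,m}(p)\asymp p^{-\kappa_{d,m}}.$$
The lower bound remains valid if \eqref{K} is required only of bounded summands with a spherical sum, or only of summands with a smooth and strictly positive joint density.
\end{theorem}

For $d\geq3$ we have $\Pi_2-3/2=3(d+3)/(4(d-2))$, which is at least $1$ if and only if $d\leq17$. Hence
$$\kappa_{d,2}=\frac{3d-1}{3d+9}\quad\text{for }2\leq d\leq17,\qquad\kappa_{d,2}=\frac{d-2}{d+1}\quad\text{for }d\geq17.$$
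Every factor of $\Pi_m$ exceeds $3/2$, so for $m\geq3$ the maximum in \eqref{kappa} is always attained by its first term.

One might hope to restore subadditivity by a moderate change in the definition of $\rho_p$. The next statement shows how large a change is needed. Let
$$\ES_p(X):=p^{-1}\sup\big\{\E\big(|X-\E X|\,1_F\big):\ \Pp(F)=p\big\}$$
be the expected shortfall of $|X-\E X|$, computed on an atomless space. It is clearly subadditive. Let $S_p(\theta):=p^{-1}\int_{1-p}^1\Q(r\theta)\,dr$ be the superquantile of Bercu et al.~(2023) at the point $(1-p)\theta$.

\begin{corollary}\label{cor}
Let $d\geq2$ and $p\in(0,1]$.
\begin{enumerate}
\item[\it (i)] If $\varrho$ is subadditive and $\rho_p\leq\varrho\leq K\rho_p$ on bounded risks, then $K\gtrsim p^{-\alpha}$. Conversely, $\rho_p\leq\ES_p\lesssim p^{-\alpha}\rho_p$ on integrable risks.
\item[\it (ii)] Theorem~\ref{main} also holds with $\rho_p(X)$ replaced by
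$$\int|S_p(\theta)-\E X|\,d\sigma(\theta)\qquad\text{or by}\qquad\E\big(|X-\E X|\ \big|\ |U|>1-p\big).$$
\end{enumerate}
\end{corollary}

By part {\it (ii)}, the effect comes from conditioning on the center-outward tail, and it survives the removal of the scalar product from \eqref{rho}.

\subsection{Illustration}

Table~1 lists the exponents in low dimensions.

\begin{table}[ht]
\caption{The exponents $\kappa_{d,m}$ for $d=2,\dots,5$.}
\centering
\begin{tabular}{ccccc}
\hline\hline
$d$&$m=2$&$m=3$&$m=4$&$m\geq5$\\ \hline
2&$1/3$&$1/3$&$1/3$&$1/3$\\
3&$4/9$&$1/2$&$1/2$&$1/2$\\
4&$11/21$&$121/207$&$3/5$&$3/5$\\
5&$7/12$&$56/87$&$133/201$&$2/3$\\ \hline\hline
\end{tabular}
\end{table}

The extremal examples below depend on $p$, but an unbounded ratio also occurs for a fixed law. Let $Z$ be spherical Student with $\nu>1/\alpha$ degrees of freedom, and let constants in this paragraph depend on $\nu$. The quantile function of $Z$ is radial, so $\rho_p(Z)\asymp p^{-1/\nu}$. Write $Z=\sum_iZ_ie_i$ in the canonical basis. The quantile function of $Z_ie_i$ is $u\mapsto g(u_i)e_i$, with $g$ odd and increasing. Since $\Pp(\langle U,e_i\rangle>s)\asymp(1-s)^h$ on $[0,1)$, we have $g(s)\lesssim(1-s)^{-h/\nu}$ there. Therefore, for every $p$,
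$$\rho_p(Z_ie_i)\leq\int|g(\langle\theta,e_i\rangle)|\,d\sigma(\theta)\lesssim\int_0^1(1-s)^{(d-3)/2-h/\nu}\,ds<\infty.$$
For a bivariate $t_5$ vector, for instance, the tail risk diverges as $p\to0$ while the tail risks of its two coordinate parts stay bounded.

\section{Splitting a spherical risk}

All three constructions exploit the fact that $\rho_p$ is small for a rare loss that points in few directions. The proof starts from the standard observation that one large value of a monotone map constrains the map on a whole region; see Colombo and Fathi~(2019) for another use of it.

\begin{proposition}\label{sparse}
Suppose that $|X|\leq b$, that $\Pp(X\neq0)\leq p$, and that $X/|X|$ lies within distance $\eta$ of one of $N$ given unit vectors whenever $X\neq0$. Then
$$\rho_p(X)\lesssim b\,\big(N\eta^{d-1}+p\,\eta^{-2}\big).$$
In particular, if the directions of $X$ lie within $O((p/N)^{1/(d+1)})$ of $O(N)$ unit vectors, then
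\begin{equation}\label{sparse2}
\rho_p(X)\lesssim b\,N^{1/h}p^{\alpha}.
\end{equation}
\end{proposition}

\noindent\textbf{Proof.} Let $G$ be the set of $u\neq0$ at which $\Q(u)$ exists, is nonzero, and obeys the stated constraints on its norm and direction. Then $\Ud(G)\leq p$, and $\Q=0$ almost everywhere off $G$. It suffices to cover the directions $u/|u|$, $u\in G$, by a set of $\sigma$-measure $\lesssim N\eta^{d-1}+p\eta^{-2}$.

For $u\in G$ put $\omega:=\Q(u)/|\Q(u)|$ and $\lambda:=|u-\omega|$. Then $u/|u|$ lies in the closed ball $B(\omega,2\lambda)$. The directions of the points with $\lambda\leq\eta$ are thus covered by $N$ balls of radius $3\eta$.

For the other points, Vitali's covering lemma gives disjoint balls $B(\omega_i,2\lambda_i)$ with $\lambda_i>\eta$ whose fivefold dilates cover the directions. Since $\langle u,\omega\rangle\leq1-\lambda^2/2$, the monotonicity inequality $\langle\Q(v)-\Q(u),v-u\rangle\geq0$ forbids $\Q(v)=0$ on the cap $\{v\in\B:\langle v,\omega\rangle>1-\lambda^2/2\}$. This cap lies in $B(\omega,\lambda)$. It has $\Ud$-measure $\gtrsim\lambda^{d+1}$, because the density of $\Ud$ is bounded from below. Hence $\sum_i\lambda_i^{d+1}\lesssim p$, and so $\sum_i\lambda_i^{d-1}\lesssim p\eta^{-2}$.\qed\medskip

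\noindent\textbf{Proof of the lower bound in Theorem~\ref{main}.} Let $F$ be an event of probability $p$, let $\Theta\sim\sigma$ be independent of $F$, and put $Z:=\Theta1_F$. The potential of $Z$ is $(|u|-1+p)_+$, so $\rho_p(Z)=1-p/2\geq1/2$. We shall write $Z=X_1+\dots+X_m$ with bounded summands satisfying $\sum_i\rho_p(X_i)\lesssim p^{\kappa_{d,m}}$. Summands that are not specified are zero. We may assume that $p$ is small, since otherwise $X_1=Z$ will do.

\smallskip
{\it Coordinates.} If $m\geq d$, take $X_i:=\langle Z,e_i\rangle e_i$ for $i\leq d$. By \eqref{sparse2}, $\rho_p(X_i)\lesssim p^\alpha$.

\smallskip
{\it Offsetting positions.} Put $b:=p^{-1/(d+1)}$, $X_1:=(\Theta+be_1)1_F$ and $X_2:=-be_11_F$. Their directions are within $O(1/b)$ of $\pm e_1$. By \eqref{sparse2}, $\rho_p(X_i)\lesssim p^{\alpha-1/(d+1)}$. This is the required bound when $D=1$.

\smallskip
{\it Successive rounding.} Suppose that $m<d$ and $D=\Pi_m-3/2$. Put
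$$\varepsilon:=p^{1/((d+1)D)},\qquad b_n:=\varepsilon^{\Pi_{n-1}-1}\quad(1\leq n\leq m+1),$$
and, for $n\leq m$,
$$N_n:=(b_n/b_{n+1})^{d-n}=\varepsilon^{-h\Pi_{n-1}}.$$
In the unit sphere of each coordinate subspace of dimension $d-n+1$, fix a net of mesh $b_{n+1}/b_n$ with $O(N_n)$ points.

Start from $Y_1:=\Theta$. Suppose that $Y_n$ lies in a coordinate subspace of dimension $d-n+1$ and that $|Y_n|\lesssim b_n$. Choose $\theta_n$ in the net of that subspace with $\big|Y_n-|Y_n|\theta_n\big|\lesssim b_{n+1}$. Some coordinate of $\theta_n$ has modulus at least $d^{-1/2}$. Choose $t_n$ so that this coordinate of
$$Y_{n+1}:=Y_n-t_n\theta_n$$
vanishes. Then $\big|t_n-|Y_n|\big|\lesssim b_{n+1}$, so $|Y_{n+1}|\lesssim b_{n+1}$. Moreover $Y_{n+1}$ lies in a coordinate subspace of dimension $d-n$, and the construction continues. After $m$ steps, put
$$X_1:=(t_1\theta_1+Y_{m+1})1_F,\qquad X_n:=t_n\theta_n1_F\quad(2\leq n\leq m).$$
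These vectors add up to $Z$, and $|X_n|\lesssim b_n$. For $n\geq2$, the direction of $X_n$ takes $O(N_n)$ values. Since $t_1=1+O(b_2)\geq1/2$, the direction of $X_1$ is within $O(b_{m+1})$ of $\theta_1$, and
$$b_{m+1}=\varepsilon^{D+1/2}=(p/N_1)^{1/(d+1)}.$$
So \eqref{sparse2} applies to every summand and gives
$$\rho_p(X_n)\lesssim b_nN_n^{1/h}p^\alpha=\varepsilon^{-1}p^\alpha=p^{\kappa_{d,m}}.$$

\smallskip
{\it Smooth densities.} Add to the summands independent $\mathcal N(0,s^2I)$ vectors. The joint density becomes smooth and positive. As $s\to0$, the summands and their sum converge in $L^2$. By the stability of optimal maps from a fixed source (Villani 2009, Corollary~5.23), their quantile functions converge in $\Ud$-probability. Being bounded in $L^2(\Ud)$, they converge in $L^1(\Ud)$, and all the values of $\rho_p$ converge.\qed

\section{Radial and tangential components of center-outward quantiles}

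Call an integrable $X$ {\it centered} if $0\in\partial\Psi(0)$. This can always be achieved by a translation. In the first two subsections $X$ is centered, $\Psi(0)=0$, and $\rho_p$ stands for $\rho_p(X)$. Then $\Psi\geq0$, and $\langle x,u\rangle\geq0$ for all $x\in\partial\Psi(u)$. Let
$$a(r,\theta):=\max\{\langle x,\theta\rangle:x\in\partial\Psi(r\theta)\},\qquad\bar a(r):=\int a(r,\theta)\,d\sigma(\theta).$$
Thus $a(\cdot,\theta)$ is the right derivative of $r\mapsto\Psi(r\theta)$; it is nonnegative and nondecreasing. We have $\rho_p=p^{-1}\int_{1-p}^1r\bar a(r)\,dr$. Hence $\rho_p$ is nonincreasing and $p\rho_p$ is nondecreasing in $p$. Chebyshev's integral inequality for the two increasing functions $r$ and $\bar a(r)$ yields
\begin{equation}\label{abar}
\bar a(1-p)\leq\frac1p\int_{1-p}^1\bar a(r)\,dr\leq2\rho_p.
\end{equation}
In particular $\int_{\B}\Psi(u)\,du\lesssim\rho_1$. By Jensen's inequality on balls of radius $1/8$, $\Psi(u)\lesssim\rho_1$ for $|u|\leq7/8$. Therefore
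\begin{equation}\label{interior}
|x|\lesssim\rho_1\qquad\text{for }x\in\partial\Psi(u),\ |u|\leq3/4.
\end{equation}

\subsection{The radial component}

For $\lambda\in\Lambda:=\{1/2,1/4,1/8,\dots\}$ define
$$H_\lambda(\theta):=\sup\{a(1-\lambda^2,\theta'):\ \theta'\in\Sp,\ |\theta'-\theta|\leq2\lambda\}.$$
We control $H_\lambda$ by averaging $\Psi$ over cylinders of height $\lambda^2$ and width $\lambda$. These play the role of the Macbeath regions in the cap coverings of B\'ar\'any and Larman~(1988), where the exponent $\alpha$ is also familiar.

\begin{proposition}\label{radial}
For all $\lambda\in\Lambda$ and $t>0$,
\begin{enumerate}
\item[\it (i)] $\int H_\lambda\,d\sigma\lesssim\rho_{\lambda^2}$ and $\sup H_\lambda\lesssim\lambda^{-(d-1)}\rho_{\lambda^2}$;
\item[\it (ii)] every $\lambda$-separated subset of $\{H_\lambda\geq t\}$ has $\lesssim t^{-1}\lambda^{-(d-1)}\rho_{\lambda^2}$ elements.
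\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} Put $r:=1-\lambda^2$ and
$$M_\theta:=\{s\theta+y:\ |s|\leq\lambda^2/2,\ y\perp\theta,\ |y|\leq\lambda/2\},$$
so that $r\theta+M_\theta\subset\B$. Let $f(\theta)\geq0$ be the average of $\Psi-\Psi(r\theta)$ over $r\theta+M_\theta$. Mixing the uniform laws on these cylinders over $\theta\sim\sigma$ gives a rotation-invariant law on $\B$. Under such a law the mean of $\Psi$ is at most $\int_0^1\bar a$. Thus $\int f\,d\sigma\leq\int_r^1\bar a$. By \eqref{abar}, the function
$$g(\theta):=a(r,\theta)+2^{d+3}\lambda^{-2}f(\theta)$$
satisfies $\int g\,d\sigma\lesssim\rho_{\lambda^2}$.

Take $x\in\partial\Psi(r\theta)$. The convex function $G(v):=\Psi(r\theta+v)-\Psi(r\theta)-\langle x,v\rangle$ is nonnegative and has average $f(\theta)$ on $M_\theta$. For $v\in M_\theta/2$, Jensen's inequality on $v+M_\theta/2\subset M_\theta$ gives $G(v)\leq2^df(\theta)$. Now let $|\theta'-\theta|\leq\lambda/8$ and $x'\in\partial\Psi(r\theta')$. Then $v:=r(\theta'-\theta)\in M_\theta/4$ and $x'-x\in\partial G(v)$, so
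$$\frac{\lambda^2}{8}\langle x'-x,\theta\rangle\leq G\Big(v+\frac{\lambda^2}{8}\theta\Big)-G(v)\leq2^df(\theta).$$
It follows that $\langle x',\theta\rangle\leq g(\theta)$.

Fix $\theta'$ and choose $x'$ with $\langle x',\theta'\rangle=a(r,\theta')$. By symmetry, $\langle x'-a(r,\theta')\theta',\theta\rangle\geq0$ for at least half of the directions $\theta$ with $|\theta-\theta'|\leq\lambda/8$. For those directions, $g(\theta)\geq\langle x',\theta\rangle\geq a(r,\theta')/2$. Consequently, for every $\theta_0\in\Sp$,
$$H_\lambda(\theta_0)\lesssim\lambda^{-(d-1)}\int_{|\theta-\theta_0|\leq3\lambda}g(\theta)\,d\sigma(\theta).$$
This gives {\it (i)}. It also gives {\it (ii)}, since caps of radius $3\lambda$ with $\lambda$-separated centers have bounded overlap.\qed

\subsection{The tangential component}

For a fixed distribution, remote observations are known to align with their center-outward signs; see del Barrio et al.~(2019). We need a quantitative form of this that is uniform over all distributions.

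\begin{proposition}\label{tangential}
Let $0<r<1$, $\theta\in\Sp$, $x\in\partial\Psi(r\theta)$ and $t:=\langle x,\theta\rangle$. For every $\eta\in(0,1]$,
$$|x-t\theta|\lesssim\rho_1+\eta t+\sum_{\lambda\in\Lambda,\ \lambda>\eta}\lambda H_\lambda(\theta).$$
In particular, $|x|\lesssim\rho_1+t$.
\end{proposition}

\noindent\textbf{Proof.} By \eqref{interior} we may assume $r>3/4$. Since \eqref{interior} also gives $H_{1/2}\lesssim\rho_1$, the case $\eta\geq1/2$ follows from the case $\eta=1/4$. So let $\eta<1/2$, and let $\lambda_1$ be the smallest element of $\Lambda$ with $\lambda_1>\eta$ and $4\lambda_1^2>1-r$. By minimality, $\lambda_1\leq2\eta$ or $r\leq1-\lambda_1^2$. In both cases
\begin{equation}\label{first}
\lambda_1t\leq2\eta t+\lambda_1H_{\lambda_1}(\theta).
\end{equation}

We follow a spiral towards the interior of the ball. Let $e\perp\theta$ be a unit vector with $x-t\theta=|x-t\theta|e$, and put $\omega(\phi):=\theta\cos\phi+e\sin\phi$. Set $r_0:=r$, $\phi_0:=0$, $x_0:=x$. For $k\geq1$ let
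$$\lambda_k:=2^{k-1}\lambda_1,\qquad r_k:=1-\lambda_k^2,\qquad\phi_k:=\phi_{k-1}+\lambda_k,\qquad x_k\in\partial\Psi(r_k\omega(\phi_k)),$$
stopping at the index $n$ with $\lambda_n=1/2$. Write $a_k:=\langle x_k,\omega(\phi_k)\rangle\geq0$ and $b_k:=\langle x_k,\omega'(\phi_k)\rangle$. Monotonicity of $\partial\Psi$ between consecutive points reads
$$(b_{k-1}r_k-b_kr_{k-1})\sin\lambda_k\leq a_{k-1}(r_{k-1}-r_k\cos\lambda_k)+a_k(r_k-r_{k-1}\cos\lambda_k).$$
Both radii lie between $\max(3/4,1-4\lambda_k^2)$ and $1$, so both brackets on the right are at most $5\lambda_k^2$. Hence
$$\frac{b_{k-1}}{r_{k-1}}-\frac{b_k}{r_k}\lesssim\lambda_k(a_{k-1}+a_k).$$
We have $b_0=|x-t\theta|$, $a_0=t$, and $|b_n|\lesssim\rho_1$ by \eqref{interior}. Also $a_k\leq H_{\lambda_k}(\theta)$ for $k\geq1$, because $\phi_k<2\lambda_k$. Summing over $k$ and using \eqref{first} completes the proof.\qed\medskip

Combine $|x|\lesssim\rho_1+t$ first with \eqref{abar}, and then with Proposition~\ref{radial}{\it (i)} for a $\lambda\in\Lambda$ such that $\delta/4\leq\lambda^2\leq\delta$. For every centered $X=\Q(U)$ and every $\delta\in(0,1]$, this gives
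\begin{equation}\label{inout}
\E\big(|X|1_{[|U|>1-\delta]}\big)\lesssim\delta\rho_\delta,\qquad|X|1_{[|U|\leq1-\delta]}\lesssim\delta^{-(d-1)/2}\rho_\delta.
\end{equation}
In particular, $\E|X|\lesssim\rho_1$.

\subsection{Comparison with expected shortfall}\leavevmode\medskip

\noindent\textbf{Proof of Corollary~\ref{cor}.} All functionals involved are translation invariant, so let $X$ be centered. Then $|\E X|\lesssim\rho_1\leq\rho_p$. By \eqref{inout} with $\delta=p$,
$$\rho_p\leq\int\langle S_p(\theta)-\E X,\theta\rangle\,d\sigma\leq\int|S_p(\theta)-\E X|\,d\sigma\leq\E\big(|X-\E X|\ \big|\ |U|>1-p\big)\lesssim\rho_p.$$
This reduces part {\it (ii)} to Theorem~\ref{main}, and shows that $\rho_p\leq\ES_p$. Next, take $\delta:=p^{1/h}\geq p$ in \eqref{inout}. For any event $F$ of probability $p$,
$$\E(|X|1_F)\lesssim\big(\delta+p\,\delta^{-(d-1)/2}\big)\rho_p=2p^{1-\alpha}\rho_p.$$
Hence $\ES_p\lesssim p^{-\alpha}\rho_p$. Finally, the coordinate splitting of Section~3 gives
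$$1/2\leq\rho_p(Z)\leq\varrho(Z)\leq\sum_{i\leq d}\varrho(X_i)\leq K\sum_{i\leq d}\rho_p(X_i)\lesssim Kp^\alpha,$$
which completes part {\it (i)}.\qed\medskip

Since $\ES_p$ is subadditive, part {\it (i)} implies that
\begin{equation}\label{crude}
K_{d,m}(p)\lesssim p^{-\alpha}\qquad\text{for all }m.
\end{equation}
This proves Theorem~\ref{main} for $m\geq d$.

\section{The upper bound for fewer than $d$ summands}

In this section $2\leq m<d$, so that $d\geq3$ and $\alpha\geq1/2$. We write $\kappa$ for $\kappa_{d,m}$.

\subsection{Covering a risk by tubes}

The following statement is a partial converse to Proposition~\ref{sparse}. The letter $A$ ranges over $1,2,4,\dots$, and $j$ over the nonnegative integers.

\begin{proposition}\label{tubes}
Let $X$ be centered with $\rho_p(X)\leq1$, and let $0<q\leq p$. There are finite sets $\N(A,j)\subset\Sp$, empty unless $2^j\sqrt{qA}\leq1$, with
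\begin{equation}\label{count}
\#\N(A,j)\lesssim(1+j)^2\,2^{-(d-2)j}A^{-1}(qA)^{-(d-1)/2},
\end{equation}
such that, outside an event of probability $\lesssim q$, one of the following holds:
\begin{enumerate}
\item[\it (i)] $|X|\lesssim p/q$;
\item[\it (ii)] for some $A$, $j$, $\theta\in\N(A,j)$ and $t\in[A,2A)$,
$$A\leq|X|\lesssim A\qquad\text{and}\qquad|X-t\theta|\lesssim1+2^jA\sqrt{qA}.$$
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} For $A$ with $p<qA\leq1/16$, let $\eta_A\in\Lambda$ satisfy $\sqrt{qA}\leq\eta_A<2\sqrt{qA}$. For $j$ with $2^j\eta_A\leq1/2$, let $\N(A,j)$ be a maximal $2^j\eta_A$-separated subset of
$$G(A,j):=\big\{H_{2^j\eta_A}\geq A\,2^{-j}(1+j)^{-2}\big\}.$$
All other $\N(A,j)$ are empty. Since $\eta_A^2>p$, Proposition~\ref{radial}{\it (ii)} gives \eqref{count}.

Write $X=\Q(U)$, $\Theta:=U/|U|$ and $t:=\langle X,\Theta\rangle$. The exceptional event is
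$$\{t\geq p/q,\ 1-|U|<16qt\}.$$
By Markov's inequality and \eqref{abar}, its intersection with $\{|U|>1-p\}$ has probability at most $2q$. The rest of it is contained in $\{1-|U|<16q\,a(1-p,\Theta)\}$, which has probability at most $16q\,\bar a(1-p)\leq32q$.

If $t<2p/q$, then {\it (i)} holds by Proposition~\ref{tangential}. Otherwise choose $A$ with $A\leq t<2A$, so that $A\leq|X|\lesssim A$. Outside the exceptional event we have $p<qA\leq1/16$ and $\eta_A^2\leq1-|U|$. Thus $H_{\eta_A}(\Theta)\geq t\geq A$, that is, $\Theta\in G(A,0)$. Let $j$ be the largest index with $\Theta\in G(A,j)$. Proposition~\ref{tangential} with $\eta=2^j\eta_A$ gives
$$|X-t\Theta|\lesssim1+2^j\eta_AA+\sum_{i>j}\eta_AA(1+i)^{-2}\lesssim1+2^jA\sqrt{qA}.$$
As $\Theta$ is within $2^j\eta_A$ of some $\theta\in\N(A,j)$, {\it (ii)} follows.\qed

\subsection{Directions reached by sums of tubes}

Fix $q\in(0,1/2]$, a level $C\geq q^{-\kappa}$, and a constant $c\geq1$ depending on $d$ only. Let $\N^1,\dots,\N^m$ be families of sets as in Proposition~\ref{tubes}.

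A {\it pattern} of length $k\geq1$ consists of distinct indices $i_1,\dots,i_k\leq m$ and pairs $(A_n,j_n)$, $n\leq k$, such that the sets $\N_n:=\N^{i_n}(A_n,j_n)$ are nonempty and
\begin{equation}\label{pattern}
A_1\geq\dots\geq A_k\geq A_{k+1}:=\max_{n\leq k}2^{j_n}A_n\sqrt{qA_n},\qquad C/c\leq A_1\leq c\,(C+A_2).
\end{equation}
Here $A_1,\dots,A_k$ are the lengths of the tubes and $A_{k+1}$ is their largest width. To each pattern we attach the set
$$\Gamma:=\Big\{\theta\in\Sp:\ \Big|C\theta-\sum_{n\leq k}t_n\theta_n\Big|\leq cA_{k+1}\ \text{ for some }\theta_n\in\N_n,\ |t_n|\leq2A_n\Big\}.$$

\begin{proposition}\label{sums}
Let $\tau:=\log_2(Cq^\kappa)\geq0$ and $\beta:=(3d-1)D/(2D+3)$. Then
\begin{enumerate}
\item[\it (i)] the sum of $\sigma(\Gamma)$ over the patterns of length one is $\lesssim\log^4(1/q)\big/\big(C\sqrt{qC}\big)$;
\item[\it (ii)] the sum of $\sigma(\Gamma)$ over all other patterns is $\lesssim(1+\tau)^{2m}2^{-\beta\tau}$.
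\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} Fix a pattern, an index $1\leq n\leq k$, and vectors $\theta_i\in\N_i$ for $i\leq n$. Choose an orthonormal basis such that $\theta_i$ lies in the span of its first $i$ elements. In this basis, the corresponding points $C\theta$ lie in a box centered at $0$ with sides $O(A_1),\dots,O(A_n),O(A_{n+1}),\dots,O(A_{n+1})$. The segments joining them to the origin lie in that box and in $[-C,C]^d$. Comparing volumes and summing over $\theta_1,\dots,\theta_n$, we get
\begin{equation}\label{box}
\sigma(\Gamma)\lesssim\min\Big(1,\frac{A_{n+1}}{C}\Big)^{d-n}\ \prod_{i\leq n}\Big[\#\N_i\,\min\Big(1,\frac{A_i}{C}\Big)\Big],\qquad1\leq n\leq k.
\end{equation}

For part {\it (i)}, put $\lambda:=A_2/A_1=2^{j_1}\sqrt{qA_1}\leq1$. By \eqref{pattern}, $\min(1,A_2/C)\leq2A_2/(C+A_2)\lesssim\lambda$. So \eqref{count} and \eqref{box} give
$$\sigma(\Gamma)\lesssim\lambda^{d-1}\,\frac{(1+j_1)^2\lambda^{-(d-2)}}{A_1\sqrt{qA_1}}\lesssim\frac{\log^2(1/q)}{C\sqrt{qC}}.$$
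There are $\lesssim\log^2(1/q)$ patterns of length one, and {\it (i)} follows.

For part {\it (ii)}, we take logarithms, which turns \eqref{box} into a system of linear inequalities. We keep track of the slack in this system, in order to show that few patterns come close to the extremal one. Consider a pattern with $k\geq2$ and $\sigma(\Gamma)=2^{-\varphi}$, where $0\leq\varphi<\infty$.

\smallskip
{\it Step 1: logarithmic variables.} Define $\ell$, $z$ and $x_1\leq\dots\leq x_{k+1}$ by
$$q=2^{-(d+1)\ell},\qquad C=2^{(d-1)\ell-z},\qquad A_n=2^{(d-1)\ell-x_n},$$
and put $z_n:=\max(x_n,z)$ and $\Delta_n:=z_n-x_n\geq0$. Let $\iota\leq k$ attain the maximum in \eqref{pattern}. By \eqref{kappa} and \eqref{pattern},
\begin{equation}\label{ell}
\ell-Dz=D\tau,\qquad x_{k+1}=\ell+\tfrac32x_\iota-j_\iota.
\end{equation}
The bound \eqref{count} reads $\#\N_n\lesssim(1+j_n)^22^{hx_n-(d-2)j_n}$. Since $\N_n$ is nonempty and $d\geq3$,
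\begin{equation}\label{nonempty}
0\leq j_n\leq2hx_n+O(1),\qquad n\leq k.
\end{equation}
The last pair of inequalities in \eqref{pattern} shows that $x_1\leq z+O(1)$, and that
\begin{equation}\label{dich}
x_1=z+O(1)\qquad\text{or}\qquad x_2=x_1+O(1).
\end{equation}
In both cases,
\begin{equation}\label{delta}
z_1=x_1+\Delta_1=z+O(1),\qquad\Delta_2=\Delta_1+O(1).
\end{equation}
For $1\leq n\leq k$, define $s_n$ and $\delta_n$ by
\begin{equation}\label{sn}
(d-n)s_n:=\varphi+dz+\sum_{i\leq n}\big(hx_i-z_i-(d-2)j_i\big),\qquad\delta_n:=s_n-z_{n+1}.
\end{equation}
Since $\min(1,A_i/C)=2^{z-z_i}$, inequality \eqref{box} says that
$$\delta_n\geq-O(J),\qquad\text{where }J:=\log(2+j_1+\dots+j_k).$$

\smallskip
{\it Step 2: solving the recursion.} From \eqref{sn} and \eqref{delta},
\begin{align*}
(d-1)s_1&=(d-1+h)z+\varphi-h\Delta_1-(d-2)j_1+O(1),\\
(d-n)s_n&=(d-n+h)s_{n-1}-(h-1)\delta_{n-1}-h\Delta_n-(d-2)j_n\qquad(2\leq n\leq k).
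\end{align*}
With $\gamma_n:=\Pi_k/((d-n)\Pi_n)$, this gives
$$s_k=\Pi_kz+\gamma_1\varphi-\sum_{n=1}^k\gamma_n\big(h\Delta_n+(d-2)j_n\big)-(h-1)\sum_{n=2}^k\gamma_n\delta_{n-1}+O(1).$$
Now $h\gamma_n=\Pi_k/\Pi_{n-1}-\Pi_k/\Pi_n$. So by \eqref{delta},
$$\Pi_kz-h\gamma_1\Delta_1-h\gamma_2\Delta_2=\Pi_kx_1+(\Pi_k/\Pi_2)\Delta_1+O(1).$$
Using also $s_k\geq x_{k+1}-O(J)$, $|\delta_n|\leq\delta_n+O(J)$ and \eqref{ell}, we obtain
\begin{equation}\label{LP}
\ell+\mathcal E\leq\Big(\Pi_k-\frac32\Big)x_1+\frac{\Pi_k}{\Pi_2}\Delta_1+\gamma_1\varphi+O(J),
\end{equation}
where the slack is
$$\mathcal E:=\frac32(x_\iota-x_1)+\sum_{n=1}^k\big((d-2)\gamma_n-1_{[n=\iota]}\big)j_n+(h-1)\sum_{n=2}^k\gamma_n|\delta_{n-1}|+h\sum_{n=3}^k\gamma_n\Delta_n.$$

The coefficients of $x_1$ and $\Delta_1$ in \eqref{LP} are both at most $D$. This is clear for the first, and for the second when $k=2$. When $k\geq3$, it follows from
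$$\Pi_k-\frac{\Pi_k}{\Pi_2}=\frac{\Pi_k}{\Pi_2}(\Pi_2-1)\geq\frac32\cdot\frac54>\frac32.$$
We have $\Delta_1\geq0$, and $x_1\geq-O(1)$ by \eqref{nonempty}. So the first two terms on the right of \eqref{LP} add up to at most $Dz+O(1)$. By \eqref{ell},
\begin{equation}\label{LP2}
D\tau+\mathcal E\leq\gamma_1\varphi+O(J).
\end{equation}

\smallskip
{\it Step 3: absorbing $J$.} We have
$$(d-2)\gamma_1=\frac32\,\frac{\Pi_k}{\Pi_2},\qquad(d-2)\gamma_n=\frac{d-2}{d-n}\,\frac{\Pi_k}{\Pi_n}\quad(n\geq2).$$
These numbers exceed $1$, except that $(d-2)\gamma_2=1$ when $k=2$. Hence every term of $\mathcal E$ is nonnegative, and $j_n\lesssim\mathcal E$ unless $n=k=\iota=2$. Next, \eqref{sn} with $n=1$ can be rewritten as
$$hx_1=(d-1)(z_2-z+\delta_1)+(z_1-z)+(d-2)j_1-\varphi.$$
Here $\varphi\geq0$ and $z_2-z\leq x_2-x_1+O(1)$. Together with $x_1\geq-O(1)$, this yields
\begin{equation}\label{x1}
|x_1|\lesssim1+\mathcal E+(x_2-x_1).
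\end{equation}
In the remaining case $k=\iota=2$ we have $x_2-x_1\leq\mathcal E$, so \eqref{x1} and \eqref{nonempty} give $j_2\lesssim1+\mathcal E$. Thus $J\lesssim\log(2+\mathcal E)$ in all cases, and the term $O(J)$ in \eqref{LP2} is at most $\mathcal E/2+O(1)$. Finally, $\gamma_1=2\Pi_k/(3d-1)\leq D/\beta$. We conclude that
\begin{equation}\label{LP3}
\varphi\geq\beta\tau-O(1)\qquad\text{and}\qquad\mathcal E\lesssim1+\varphi.
\end{equation}

\smallskip
{\it Step 4: counting patterns.} Let $N\geq1$ and consider the patterns with $\varphi\leq N$. By \eqref{LP3} and Step~3, $\mathcal E$ and all the $j_n$ are $O(N)$. By \eqref{dich} and \eqref{x1}, $x_1$ lies within $O(N)$ of $z$ or of $0$. For $2\leq n\leq k$ we have
$$x_n=s_{n-1}-\delta_{n-1}-\Delta_n.$$
Given $x_1,\dots,x_{n-1}$, each term on the right is determined up to $O(N)$. For $s_{n-1}$ this follows from \eqref{sn}, for $\Delta_2$ from \eqref{delta}, and for the other terms from $\mathcal E\lesssim N$. Each $x_n$ lies in a fixed translate of $\mathbb Z$. So there are $\lesssim N^{2m}$ such patterns. By \eqref{LP3}, the sum in {\it (ii)} is therefore
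$$\lesssim\sum_{N\geq\max(1,\,\beta\tau-O(1))}N^{2m}2^{-N}\lesssim(1+\tau)^{2m}2^{-\beta\tau},$$
as claimed.\qed

\subsection{Proof of the upper bound in Theorem~\ref{main}}

We have $\kappa\geq4/9$, and $\kappa>1/2$ when $d\geq4$. Hence $1-\kappa<2/3$ and $\alpha(1-\kappa)<\kappa$. Moreover, since $d\geq3$ and $D\geq1$,
$$\beta(1-\kappa)=\frac{3d-1}{d+1}\cdot\frac{2D+1}{2D+3}\geq\frac65.$$
We can therefore fix $\epsilon>0$ so small that $\zeta:=1-\kappa+d\epsilon$ satisfies
\begin{equation}\label{eps}
\zeta<2/3,\qquad\alpha\zeta<\kappa,\qquad\beta\big(1-\kappa(1+\epsilon)\big)>1+\epsilon.
\end{equation}
By \eqref{crude} we may assume that $p$ is small. Put $R:=p^{-\kappa}$ and $L:=\log(1/p)$.

By homogeneity and translation invariance, it suffices to consider centered $X_1,\dots,X_m$ with $\rho_p(X_i)\leq1$ and to prove that $\rho_p(\sum_iX_i)\lesssim R$. Choose $\mu\in\mathbb R^d$ so that $Z:=\sum_iX_i-\mu$ is centered. By \eqref{inout},
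$$\E|Z|\lesssim\rho_1(Z)\leq\sum_i\E|X_i|\lesssim1,$$
and so $|\mu|\lesssim1$. From now on $\Q$, $U$ and $H_\lambda$ refer to $Z=\Q(U)$. Put $\Theta:=U/|U|$ and $T:=\langle Z,\Theta\rangle\geq0$. Let $\Pp^+$ and $\E^+$ denote probability and expectation given $|U|>1-p$. Then $\Theta\sim\sigma$ under $\Pp^+$, and $\rho_p(Z)\leq\E^+T$.

\smallskip
{\it Reduction to one level.} If $T>p^{-d}$, then $|X_i|\geq T/(2m)>p^{-d}/(2m)$ for some $i$. Apply \eqref{inout} to $X_i$ with $\delta=p$. The second bound shows that such values occur only in the tail event of $X_i$. The first then gives $\E(T1_{[T>p^{-d}]})\lesssim p$. Therefore
\begin{equation}\label{levels}
\rho_p(Z)\lesssim R+\sum_CC\,\Pp^+(C\leq T<2C),
\end{equation}
where $C$ runs over the $O(L)$ values $R,2R,4R,\dots$ not exceeding $p^{-d}$. Fix one of them, and set
$$q:=p\,(R/C)^{1+\epsilon},\qquad\eta:=\sqrt{qC},\qquad w:=C\eta.$$
Then $\eta^2=pR(R/C)^\epsilon$, so $p^{\zeta}\leq\eta^2\leq p^{1-\kappa}$. In particular $\eta$ is small, and $w=\eta^3/q\geq p/q\geq1$ by \eqref{eps}. We claim that
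\begin{equation}\label{claim}
\Pp^+(C\leq T<2C)\lesssim(R/C)^{1+\epsilon}+L^4C^{-1}\eta^{-2\alpha}.
\end{equation}
Inserting this into \eqref{levels} gives $\rho_p(Z)\lesssim R+L^5p^{-\alpha\zeta}\lesssim R$, again by \eqref{eps}. It remains to prove \eqref{claim}.

\smallskip
{\it Exceptional events.} Apply Proposition~\ref{tubes} to each $X_i$ with this $q$. The exceptional events have total $\Pp^+$-probability $\lesssim q/p=(R/C)^{1+\epsilon}$.

For $\lambda>\eta$ we have $\lambda^2>p$, so $\rho_{\lambda^2}(X_i)\leq1$, and \eqref{crude} gives $\rho_{\lambda^2}(Z)\lesssim\lambda^{-2\alpha}$. Since $2\alpha\geq1$, Proposition~\ref{radial}{\it (i)} yields
$$\E^+\sum_{\lambda\in\Lambda,\ \lambda>\eta}\lambda H_\lambda(\Theta)\lesssim L\,\eta^{1-2\alpha}.$$
So this sum exceeds $w$ with $\Pp^+$-probability $\lesssim LC^{-1}\eta^{-2\alpha}$. All these events are within the bound \eqref{claim}, and we discard them.

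\smallskip
{\it The remaining outcomes.} Consider a remaining outcome with $C\leq T<2C$. Proposition~\ref{tangential} gives $|Z-T\Theta|\lesssim w$, and hence $C\leq|Z|\lesssim C$. The summands in case {\it (i)} of Proposition~\ref{tubes} have norm $\lesssim w=\eta C$, and so does $\mu$. As $\eta$ is small, some summand must be in case {\it (ii)} with $A\gtrsim C$.

Let $W$ be the largest value of $2^jA\sqrt{qA}$ among the summands in case {\it (ii)}. Then $W\gtrsim w\geq1$. Retain those among them for which $A\geq W$, and order them by decreasing $A$. A summand attaining $W$ is retained, because $2^j\sqrt{qA}\leq1$. All summands that are not retained have norm $\lesssim W$. With $k$ retained summands and $A_{k+1}=W$, we thus have
$$\Big|T\Theta-\sum_{n\leq k}t_n\theta_n\Big|\lesssim A_{k+1},\qquad\theta_n\in\N_n,\quad0\leq t_n\leq2A_n.$$
Also $C\lesssim A_1\leq|X_{i_1}|\leq|Z|+|\mu|+\sum_{i\neq i_1}|X_i|\lesssim C+A_2$. For a suitable $c$ depending on $d$ only, the retained summands therefore form a pattern. Multiplying the last display by $C/T\leq1$ shows that $\Theta$ belongs to its set $\Gamma$.

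Since $\Theta\sim\sigma$ under $\Pp^+$, the remaining outcomes have $\Pp^+$-probability at most the sum of $\sigma(\Gamma)$ over all patterns. Proposition~\ref{sums} applies, with
$$2^\tau=Cq^\kappa=(C/R)^{1-\kappa(1+\epsilon)}\geq1.$$
Its part {\it (i)} contributes $\lesssim L^4C^{-1}\eta^{-1}\leq L^4C^{-1}\eta^{-2\alpha}$, because $\log(1/q)\lesssim L$. Its part {\it (ii)} contributes $\lesssim(R/C)^{1+\epsilon}$, by the last inequality in \eqref{eps}. This proves \eqref{claim}, and with it Theorem~\ref{main}.\qed

\section{Conclusion}

In dimension $d\geq2$, dividing a risk into $m$ parts can reduce its total maximal tail correlation by a factor of order $p^{-\kappa_{d,m}}$, and by no more. The reason is that the center-outward tail allots the same probability to every sign. A rare loss concentrated in few directions therefore lies mostly inside the quantile region of order $1-p$, however large it is. A subadditive substitute must differ from $\rho_p$ by a factor of order $p^{-(d-1)/(d+1)}$ on some risks, and the expected shortfall of the distance to the mean is as close as any, up to constants.

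The summands in our examples are dependent, and we have not determined the order of the constant for independent summands. Nor have we tracked how the implied constants depend on $d$, or treated reference measures other than $\Ud$.

\section*{Bibliography}

\noindent Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. {\it Journal of Banking \& Finance}, 26, 1505--1518.\medskip

\noindent Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. {\it Mathematical Finance}, 9, 203--228.\medskip

\noindent B\'ar\'any, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. {\it Mathematika}, 35, 274--291.\medskip

\noindent Beirlant, J., Buitendag, S., del Barrio, E., and Hallin, M. (2019). Center-outward quantiles and the measurement of multivariate risk. arXiv:1912.04924.\medskip

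\noindent Bercu, B., Bigot, J., and Thurin, G. (2023). Monge-Kantorovich superquantiles and expected shortfalls with applications to multivariate risk measurements. arXiv:2307.01584.\medskip

\noindent Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge-Kantorovich depth, quantiles, ranks and signs. {\it Annals of Statistics}, 45, 223--256.\medskip

\noindent Colombo, M. and Fathi, M. (2019). Bounds on optimal transport maps onto log-concave measures. arXiv:1910.09035.\medskip

\noindent del Barrio, E., Gonz\'alez-Sanz, A., and Hallin, M. (2019). A note on the regularity of center-outward distribution and quantile functions. arXiv:1912.10719.\medskip

\noindent de Valk, C. and Segers, J. (2018). Tails of optimal transport plans for regularly varying probability measures. arXiv:1811.12061.\medskip

\noindent Ekeland, I., Galichon, A., and Henry, M. (2012). Comonotonic measures of multivariate risks. {\it Mathematical Finance}, 22, 109--132.\medskip

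\noindent Hallin, M. (2017). On distribution and quantile functions, ranks and signs in $\mathbb{R}^d$: a measure transportation approach. ECARES Working Paper 2017-34.\medskip

\noindent Kusuoka, S. (2001). On law invariant coherent risk measures. {\it Advances in Mathematical Economics}, 3, 83--95.\medskip

\noindent McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. {\it Duke Mathematical Journal}, 80, 309--323.\medskip

\noindent Reber, A., Sabourin, A., Segers, J., and de Valk, C. (2026). Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491.\medskip

\noindent R\"uschendorf, L. (2006). Law invariant convex risk measures for portfolio vectors. {\it Statistics \& Decisions}, 24, 97--108.\medskip

\noindent Villani, C. (2009). {\it Optimal Transport: Old and New.} Springer.\medskip

\noindent Wang, R. (2016). Regulatory arbitrage of risk measures. {\it Quantitative Finance}, 16, 337--347.\medskip

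\noindent Wang, R., Bignozzi, V., and Tsanakas, A. (2015). How superadditive can a risk measure be? {\it SIAM Journal on Financial Mathematics}, 6, 776--803.

\end{document}
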